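# Edge Isoperimetry and Rapid Mixing on Matroids by a Heat Flow

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the matroid edge-isoperimetric inequality of Montenegro and Son: in the bases-exchange graph, at least $|\mathcal S|\log_2(|\mathcal B|/|\mathcal S|)$ edges leave any nonempty subset $\mathcal S$ of the set $\mathcal B$ of bases. The proof differentiates one entropy along a random walk and finds the sign of the derivative in rank two. It uses no induction, negative correlation or log-concave polynomials, and it applies to every matroid, balanced or not. The bounds of Montenegro and Son on the log-Sobolev constant and mixing time of the bases-exchange walk follow in stronger form. These statements are known, and the contribution is the proof.

## 1. INTRODUCTION

A random walk on a graph mixes rapidly when every set of vertices has a large boundary, and it mixes faster still when small sets expand more than large ones. For the bases-exchange graph of a balanced matroid, Feder and Mihail [10] showed that the cutset expansion is at least 1. The main matroid theorem of Montenegro and Son [14, Theorem 4.1] sharpens this to the *edge-isoperimetric inequality*

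$$|Cut(\mathcal S)|\ \ge\ |\mathcal S|\log_2\frac{|\mathcal B|}{|\mathcal S|}$$

for $0<|\mathcal S|\le|\mathcal B|/2$. From it they derived bounds on the mixing time and the log-Sobolev constant.

Two routes to this inequality are known. The original one is an induction on the ground set. It needs a lemma of Feder and Mihail [10, Lemma 3.1], which turns negative correlation in all minors into expansion between the bases that contain an element and those that avoid it. Four inequalities in three variables then close the induction. The later log-Sobolev bounds for balanced matroids [12, 13] are also inductive and rest on the same input from [10].

The second route covers all matroids. Anari, Liu, Oveis Gharan and Vinzant [1] and Brändén and Huh [4] showed that the generating polynomial of the bases is strongly log-concave. Cryan, Guo and Mousa [8] used this in an induction over weighted truncations and contractions to prove an entropy inequality. Ercan [9] recently extended that inequality to matrix-valued functions, and obtained the edge-isoperimetric inequality for all matroids together with its equality cases.

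We prove the entropy inequality of [8], for the uniform measure on bases, directly from the matroid axioms. We let a function evolve under a continuous-time random walk and show that the difference between the two sides of the inequality can only decrease. Since the difference tends to zero, it was nonnegative at the start. The derivative is a sum over contractions of rank two, and each summand is handled by $\log x\le x-1$ and a sum of squares. Thus neither the Feder–Mihail lemma nor the log-concavity theorem is needed, and there is no case analysis.

Several ideas in the proof are borrowed. Differentiating entropy along a semigroup goes back to Bakry and Émery [2]; see [5] for discrete chains, and [3, 6] for heat-flow proofs of subadditivity and Brascamp–Lieb inequalities. The closest argument is the Bochner proof of the *spectral gap* by Chen and Liu [7] (see also Guo and Zhang [11]), which groups cross terms by faces of codimension two, as we do. In rank two we reuse the comparison with a product from [8, Lemma 10], and a quadratic bound that is the base case in [1]. What is new, as far as we know, is the monotonicity of the entropy difference and the inequality behind it, Lemma 3.2.

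Section 2 fixes notation. Section 3.1 contains the whole proof of the edge-isoperimetric inequality, and Section 3.2 deduces the mixing bounds. Section 4 makes some observations and poses a problem. We do not treat the independent results of [14] on geometric Markov chains.

## 2. PRELIMINARIES

Let $M$ be a matroid of rank $n\ge1$ on a ground set of size $m$. Write $\mathcal B$ for its set of bases and $\mathcal I_k$ for its independent sets of size $k$. We abbreviate $X\cup\{a\}$ to $X+a$ and $X\setminus\{a\}$ to $X-a$. Logarithms are natural unless a base is shown, and $0\log0=0$.

The *bases-exchange graph* joins $X,Y\in\mathcal B$ when $|X\cap Y|=n-1$. It is connected, because the exchange axiom moves any basis one step closer to any other. For $\mathcal S\subseteq\mathcal B$, $Cut(\mathcal S)$ is the set of edges with exactly one end in $\mathcal S$.

For an independent set $I$, let $\mathcal B_I$ be the set of bases containing $I$. The sets $\mathcal B_I$ with $I\in\mathcal I_{n-1}$ are cliques, and each edge $XY$ lies in exactly one of them, namely $\mathcal B_{X\cap Y}$.

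Given $f:\mathcal B\to[0,\infty)$, let $f_I$ be the average of $f$ over $\mathcal B_I$. So $f_X=f(X)$ for a basis $X$, and $f_\emptyset$ is the overall mean. The *entropy* of $f$ on $\mathcal B_I$ is

$$H_I(f)=\sum_{X\in\mathcal B_I}\big(f_X\log f_X-f_I\log f_I\big)=\sum_{X\in\mathcal B_I}f_X\log\frac{f_X}{f_I},$$

where terms with $f_X=0$ are omitted from the last sum. It is continuous in $f$, nonnegative by convexity, and zero on constants. For $f>0$ and $X\in\mathcal B_I$,

$$\frac{\partial H_I}{\partial f_X}=\log\frac{f_X}{f_I}.\tag{1}$$

The remaining definitions are needed only in Section 3.2. The *bases-exchange walk* $P$ of [14] moves to each neighbouring basis with probability $1/(2mn)$ and otherwise stays put. It is symmetric, with uniform stationary distribution. Its *mixing time* $\tau$ is the least number of steps after which, from every start, the variation distance to uniform is at most $e^{-1}$. Its *log-Sobolev constant* is the largest $\rho$ such that

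$$\rho\,H_\emptyset(\phi^2)\le\frac1{2mn}\sum_{\text{edges }XY}(\phi_X-\phi_Y)^2\qquad\text{for all }\phi:\mathcal B\to\mathbb R.$$

This is the usual definition with both sides multiplied by $|\mathcal B|$.

## 3. HEAT FLOW AND EDGE-ISOPERIMETRY ON MATROIDS

### 3.1 Edge-Isoperimetry

**THEOREM 3.1 (MATROID EDGE-ISOPERIMETRY).** *For every matroid and every nonempty $\mathcal S\subseteq\mathcal B$,*

$$\frac{|Cut(\mathcal S)|}{|\mathcal S|}\ \ge\ \log_2\frac{|\mathcal B|}{|\mathcal S|}.$$

The theorem comes from comparing the entropy of a function with its entropies on the cliques. This comparison is the top level of [8, Lemma 11], and we prove it below.

**LEMMA 3.1.** *For every $f:\mathcal B\to[0,\infty)$,*

$$H_\emptyset(f)\le\sum_{I\in\mathcal I_{n-1}}H_I(f).$$

**Proof of Theorem 3.1.** Let $f$ be the indicator of $\mathcal S$, so that $H_\emptyset(f)=|\mathcal S|\log(|\mathcal B|/|\mathcal S|)$. A clique $\mathcal B_I$ with $s$ bases in $\mathcal S$ and $u$ outside contains $su$ edges of the cut. If $s=0$ then $H_I(f)=0$. Otherwise, since $1+u\le2^u$ for integers $u\ge0$,

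$$H_I(f)=s\log(1+u/s)\le s\log(1+u)\le su\log2.$$

Summing over the cliques and applying Lemma 3.1 gives $H_\emptyset(f)\le|Cut(\mathcal S)|\log2$. □

Lemma 3.1 in turn reduces to one inequality in rank two.

**LEMMA 3.2.** *Give each edge of a complete multipartite graph with at least two parts a weight $g_{ab}=g_{ba}>0$, and let $g_a$ be the average weight of the edges at $a$. If $(a,b)$ is a uniformly random ordered pair of adjacent vertices, then*

$$\mathbb E\Big[(g_a-g_{ab})\log\frac{g_{ab}}{g_b}\Big]\le0.$$

**Proof of Lemma 3.1.** Put $D(f)=\sum_{I\in\mathcal I_{n-1}}H_I(f)-H_\emptyset(f)$. By continuity it suffices to show $D(f)\ge0$ for $f>0$. Let $f$ evolve by

$$\frac{d}{dt}f_X=\sum_{b\in X}(f_{X-b}-f_X).\tag{2}$$

This is the heat equation of the continuous-time walk that crosses each edge $XY$, in either direction, at rate $1/|\mathcal B_{X\cap Y}|$. The graph is finite and connected, so $f$ stays positive and tends to a constant. Hence $D\to0$, and it is enough to show that $dD/dt\le0$.

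By (1) and (2),

$$\frac{dD}{dt}=\sum_{X\in\mathcal B}\ \sum_{b\in X}(f_{X-b}-f_X)\Big(\sum_{a\in X}\log\frac{f_X}{f_{X-a}}-\log\frac{f_X}{f_\emptyset}\Big).$$

In the bracket, the term $a=b$ and the last term combine to $\log(f_\emptyset/f_{X-b})$. Grouped by $I=X-b$, they contribute

$$\sum_{I\in\mathcal I_{n-1}}\log\frac{f_\emptyset}{f_I}\sum_{X\in\mathcal B_I}(f_I-f_X)=0.$$

Grouping the terms with $a\ne b$ by $J=X-a-b$ leaves

$$\frac{dD}{dt}=\sum_{J\in\mathcal I_{n-2}}\ \ \sum_{(a,b):\,J+a+b\in\mathcal B}(f_{J+a}-f_{J+a+b})\log\frac{f_{J+a+b}}{f_{J+b}},\tag{3}$$

an empty sum if $n=1$.

Fix $J$. On the elements $a$ with $J+a\in\mathcal I_{n-1}$, form a graph by joining $a$ and $b$ when $J+a+b$ is a basis. It has an edge, since $J$ extends to a basis. If $ab$ is an edge and $c$ is any vertex, then augmenting $J+c$ from $J+a+b$ shows that $c$ is adjacent to $a$ or to $b$. So non-adjacency is an equivalence relation, and the graph is complete multipartite.

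The edges at $a$ correspond to the bases containing $J+a$, so the weights $g_{ab}=f_{J+a+b}$ have $g_a=f_{J+a}$. By Lemma 3.2, every inner sum in (3) is at most zero. □

**Proof of Lemma 3.2.** Rescale so that $\mathbb E\,g_{ab}=1$. Since $g_a=\mathbb E[g_{ab}\mid a]$ and $g_b=\mathbb E[g_{ab}\mid b]$,

$$\mathbb E\,g_a=\mathbb E\,g_b=\mathbb E\,\frac{g_{ab}}{g_b}=1\qquad\text{and}\qquad\mathbb E\big[(g_a-g_{ab})\log g_a\big]=0.$$

By the last identity we may replace $g_{ab}/g_b$ inside the logarithm by $r=g_{ab}/(g_ag_b)$. Using $\log x\le x-1$ twice,

$$\mathbb E\Big[g_a\log r+g_{ab}\log\frac1r\Big]\ \le\ \mathbb E\Big[\frac{g_{ab}}{g_b}-g_a+g_ag_b-g_{ab}\Big]\ =\ \mathbb E[g_ag_b]-1.$$

To bound the right side, choose the constant $\gamma$ so that the numbers $v_a=g_a-\gamma$ sum to zero over the vertices. Two vertices are adjacent exactly when they lie in different parts, so

$$\sum_{(a,b)\text{ adjacent}}v_av_b=\Big(\sum_av_a\Big)^2-\sum_{\text{parts }C}\Big(\sum_{a\in C}v_a\Big)^2\le0.$$

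Therefore $\mathbb E[g_ag_b]-1=\mathbb E[v_av_b]-(\gamma-1)^2\le0$. □

This completes the proof of Theorem 3.1.

### 3.2 Rapid Mixing

In [14] the mixing bounds are obtained from edge-isoperimetry through Average Conductance, a theorem of Houdré and a spectral gap estimate. With Lemma 3.1 at hand, standard estimates on a single clique suffice. The only outside fact we use is Pinsker's inequality: relative entropy is at least twice the square of the variation distance.

**THEOREM 3.2.** *For a matroid of rank $n$ on $m$ elements with at least two bases, the bases-exchange walk satisfies*

$$\rho\ge\frac1{4mn}\qquad\text{and}\qquad\tau\le mn\,(2+\log\log|\mathcal B|).$$

**Proof.** Let $f=\phi^2$ and $I\in\mathcal I_{n-1}$, and put $d_I=|\mathcal B_I|\le m$. If $f_I>0$, then

$$H_I(f)\le\sum_{X\in\mathcal B_I}f_X\Big(\frac{f_X}{f_I}-1\Big)=\sum_{\{X,Y\}\subseteq\mathcal B_I}\frac{(f_X-f_Y)^2}{d_If_I}\le2\sum_{\{X,Y\}\subseteq\mathcal B_I}(\phi_X-\phi_Y)^2,$$

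because $(\phi_X+\phi_Y)^2\le2(f_X+f_Y)\le2d_If_I$ for $X\neq Y$. If $f_I=0$ then $H_I(f)=0$. Summing over $I$ and applying Lemma 3.1 gives the bound on $\rho$.

For the mixing time, take any $f\ge0$ and write

$$(Pf)_X=f_X+\sum_{a\in X}\frac{d_{X-a}}{2mn}\,(f_{X-a}-f_X).$$

This is a convex combination of $f_X$ and the numbers $f_{X-a}$. Apply the convex function $x\log x$ and sum over $X$. Since $P$ preserves the mean,

$$H_\emptyset(Pf)\le H_\emptyset(f)-\sum_{I\in\mathcal I_{n-1}}\frac{d_I}{2mn}H_I(f)\le\Big(1-\frac1{mn}\Big)H_\emptyset(f).$$

The last step uses Lemma 3.1 and the fact that $H_I(f)=0$ unless $d_I\ge2$.

Now let $f$ be the indicator of the starting basis. Then $H_\emptyset(f)=\log|\mathcal B|$, and $H_\emptyset(P^tf)$ is the relative entropy of the time-$t$ distribution with respect to the uniform one. By Pinsker's inequality, the squared variation distance is at most $\frac12e^{-t/(mn)}\log|\mathcal B|$. Hence

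$$\tau\le\big\lceil mn\,(2-\log2+\log\log|\mathcal B|)\big\rceil.$$

Two bases force $m\ge2$, so $mn\log2\ge1$, which absorbs the rounding. □

Theorem 3.2 contains both mixing theorems of [14].

- Since $|\mathcal B|\le2^m$, we have $\tau\le mn(2+\log m)=O(m^2n^2)$. This gives their Theorem 4.2.
- Since $|\mathcal B|\le m^n$, we have $\tau\le mn(2+L)$, where $L=\log n+\log\log m$. For $m\ge3$ we have $L>0.09$, so $\tau\le24mnL\le24m^{3/2}n^2L$. Also $\rho\ge1/(24m^{3/2}n^2)$. These are the two bounds of their Theorem 4.3. (For $m=2$ and $n=1$ the quantity $L$ is negative, so that mixing bound must be read with $m\ge3$.)

## 4. CONCLUDING REMARKS

### 4.1 Observations

Theorem 3.1 is sharp. The graphic matroid of a path with every edge doubled has the $n$-cube as its bases-exchange graph, and a subcube $\mathcal S$ of codimension $k$ has exactly $k|\mathcal S|$ boundary edges.

Beyond the fact that all bases have the same size, the matroid axioms were used in only two places. They make the bases-exchange graph connected, and they make the graph attached to each $J\in\mathcal I_{n-2}$ complete multipartite. No information about contractions of higher rank is required.

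The longer arguments do give more. The entropy inequality of [8] holds at every level of the matroid and for all homogeneous strongly log-concave measures. The log-Sobolev inequality of [9] gives $\rho\ge1/(2mn)$, a factor of two better than Theorem 3.2.

### 4.2 Problems

**Problem 1 :** The spectral argument of [7] tolerates rank-two graphs whose random walks have a small positive second eigenvalue. Under what additional assumptions does a version of Lemma 3.2 with an error term give an approximate form of Lemma 3.1 for such complexes?
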